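# Distribution-Free Error Laws for Uniform Nyström Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Nyström kernel learning with uniformly sampled centers rest on the maximal effective dimension $\mathcal N_\infty$, and uniform sampling is regarded as the worst case. However, rescaling the feature vectors changes $\mathcal N_\infty$ and leaves the Nyström space intact. We ask whether some rescaling turns uniform sampling into exact leverage scores sampling, and whether that rescaling predicts the true error. Both answers are positive. A single fixed-point iteration determines the Nyström error at a typical input, up to constant factors in the error and in the number of centers, for every kernel and every distribution. As a consequence, $\widetilde O(k/(\epsilon\delta))$ uniform centers cannot be beaten by a factor $1+\epsilon$ on more than a $\delta$ fraction of the inputs by any $k$-dimensional subspace. This count is optimal up to the logarithm. For regression, we replace $\mathcal N_\infty$ in the number of centers by a quantity that is never larger and that admits a converse. The gain is polynomial for the Gaussian kernel with polynomially tailed inputs.

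## 1. Introduction

The Nyström method restricts a kernel estimator to the span of $M$ sampled features (Williams & Seeger, 2001). Its theory separates two sampling schemes. Leverage scores sampling needs about $\mathcal N(\lambda)$ centers, where $\mathcal N(\lambda)$ is the mean leverage score. The guarantees for uniform sampling need about $\mathcal N_\infty(\lambda)$ centers, where $\mathcal N_\infty(\lambda)$ is the largest score (Bach, 2013; Alaoui & Mahoney, 2015; Rudi et al., 2015).

Li, Liu and Wang (2023) study targets outside the hypothesis space and treat both schemes through one assumption, $\mathcal N_\infty(\lambda)\lesssim\lambda^{-\alpha}$. They regard $\alpha$ as set by the sampling: uniform sampling is the worst case $\alpha=1$, and data-dependent sampling brings $\mathcal N_\infty$ down to $\mathcal N$. As defined, however, $\mathcal N_\infty$ depends only on the kernel and the input distribution. What importance sampling flattens is the score of a rescaled kernel under a changed distribution.

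This suggests keeping the distribution and rescaling only the kernel. Doing so costs nothing, because multiplying each feature $K_x$ by its own positive number does not change any span. *We therefore ask: can the kernel be rescaled so that uniform sampling is leverage scores sampling, and does the rescaled kernel describe the actual error of uniform sampling, from below as well as from above?*

### 1.1. Related Work

**1) Uniform sampling.** Bounds through $\mathcal N_\infty$, or an embedding index, remain the standard for plain Nyström methods, including the recent work of Wang & Wang (2026). Cohen et al. (2015) showed that a uniform sample controls the leverage scores of most rows of any matrix, and Musco & Musco (2017) developed a ridge version. Chierichetti et al. (2017) showed that $2k$ random columns fit a constant fraction of the others within $O(k)$ times the average optimal cost. These results compare the error with a common level, whereas we compare it with the optimum at the same input.

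**2) Deterministic equivalents.** For sub-Gaussian features, the expected residual projection is close to $\lambda(C+\lambda I)^{-1}$, where $C$ is the covariance and $\mathcal N(\lambda)=M$ (Dereziński et al., 2020). Analogous formulas for ridge regression also assume concentrated features (Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024). Malzahn & Opper (2001) derived an input-dependent equation of the type used here by a non-rigorous replica calculation.

**3) Rescaling of vectors.** Our fixed-point equation is the regularized equation of Tyler (1987), whose finite-dimensional solvability is known (Sun et al., 2014). Without regularization it gives the radial isotropic position of Forster (2002), which has been used for distribution-free learning of halfspaces (Diakonikolas et al., 2021). The closest precedent is the coherence-reducing reweighting of Cohen et al. (2015), which shrinks rows. We also enlarge features, and this is what yields lower bounds.

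### 1.2. Contributions

**1) On the approximation front: a two-sided law without distributional assumptions.** Theorem 3.6 gives a deterministic formula for the error at a typical input. Theorem 3.8 shows that uniform sampling is pointwise near-optimal among all subspaces, with a nearly matching lower bound on the number of centers. To our knowledge, both statements are new.

**2) On the statistical front: fewer uniform centers.** A balanced effective dimension $\mathcal N_*\le\mathcal N_\infty$ suffices for the optimal learning rates (Corollary 3.12) and has a converse for each distribution (Theorem 3.10). For the Gaussian kernel with polynomially tailed inputs, it lowers the count from $\lambda^{-1}$ to $\lambda^{-\min\{1,2\gamma\}}$, where $\gamma$ is the capacity exponent.

**3) Proof techniques.** The largest admissible rescaling gives the upper and lower bounds together. A dual-basis inequality repairs the few directions in which matrix concentration fails, which removes the usual $\log M$ factor from the pointwise results. All proofs are in the appendix.

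## 2. Backgrounds

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel satisfying $0<K(x,x)\le\kappa^2$. Write $K_x=K(x,\cdot)$. The training set $(x_i,y_i)_{i=1}^n$ is drawn i.i.d. from $\rho$, with marginal $\rho_X$ and regression function $f_\rho$. Unmarked norms are those of $\mathcal H$ or operator norms, and $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. The covariance operator is $C=\mathbb E[K_x\otimes K_x]$, its empirical version is $\widehat C$, and $L$ is the integral operator of $K$ on $L^2_{\rho_X}$. We write $C_\lambda=C+\lambda I$ and $\widehat C_\lambda=\widehat C+\lambda I$.

### 2.1. Kernel Ridge Regression with Nyström Method (KRR-Nyström)

Uniform sampling without replacement from the training inputs gives centers $\tilde x_1,\dots,\tilde x_M$ that are i.i.d. from $\rho_X$. Let $\mathcal H_M$ be the span of the $K_{\tilde x_i}$ and $P_M$ the orthogonal projection onto it. The estimator is
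$$\widehat f_{M,\lambda}=\arg\min_{f\in\mathcal H_M}\ \frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|^2,$$
and its excess risk is $\|\widehat f_{M,\lambda}-f_\rho\|_\rho^2$.

### 2.2. Pointwise and Spectral Errors

For a subspace $V\subset\mathcal H$ with orthogonal projection $P_V$, define
$$d_V(x)=\operatorname{dist}(K_x,V),\qquad \sigma_M(x)=d_{\mathcal H_M}(x),\qquad e_M=\|(I-P_M)C^{1/2}\|^2 .$$
The *pointwise error* $\sigma_M^2(x)$ is the diagonal of the Nyström residual kernel, and also the noiseless Gaussian process posterior variance. The *spectral error* $e_M$ is the quantity that enters learning bounds.

### 2.3. Leverage Scores of Rescaled Kernels

The leverage score is $\mathcal N_x(\lambda)=\langle K_x,C_\lambda^{-1}K_x\rangle$, with mean $\mathcal N(\lambda)$ and supremum $\mathcal N_\infty(\lambda)$. A *weight* is a measurable $w\ge0$ for which $w(x)K(x,x)$ is bounded. Set
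$$C_w=\mathbb E[w(x)K_x\otimes K_x],\qquad T_w=(I+C_w)^{-1},\qquad \ell_w(x)=w(x)\langle K_x,T_wK_x\rangle .$$
Thus $\ell_w$ is the leverage score of the features $\sqrt{w(x)}K_x$ at ridge $1$. We call $w$ *$m$-admissible* if $\ell_w\le m$ everywhere. The constant weight $1/\lambda$ has $\ell_w(x)=\mathcal N_x(\lambda)$.

## 3. Main Results

We first construct the best rescaling and recall the existing guarantee. We then treat the pointwise error, and finally the spectral error and learning rates.

**Definition 3.1** (Balanced operator). For real $m>0$, let
$$w_0=0,\qquad w_{t+1}(x)=\frac m{\langle K_x,T_{w_t}K_x\rangle},\qquad A_m=\lim_{t\to\infty}T_{w_t}.$$
Put $a_m(x)=\langle K_x,A_mK_x\rangle$. The *balanced feature* is the unit vector $u_m(x)=A_m^{1/2}K_x/\sqrt{a_m(x)}$, with $u_m(x)=0$ if $a_m(x)=0$.

Rescaling the features does not change the operators $T_{w_t}$. Hence $A_m$ has the same invariance as $\mathcal H_M$.

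**Proposition 3.2.** *The limit $A_m$ exists in the strong topology, satisfies $0\preceq A_m\preceq I$, and is nonincreasing in $m$. Moreover:*

*(a) $A_m\preceq T_w$ for every $m$-admissible weight $w$.*

*(b) $\mathbb E[u_m(x)\otimes u_m(x)]\preceq I/m$.*

*(c) Suppose $\rho_X\{K_x\in V\}<\dim V/m$ for every nonzero finite-dimensional $V$. Then exactly one weight has constant leverage score $\ell_w\equiv m$, namely $w=m/a_m$, and*
$$A_m^{-1}=I+m\,\mathbb E\,\frac{K_x\otimes K_x}{\langle K_x,A_mK_x\rangle}.\tag{1}$$

Part (c) answers the first half of our question. Its hypothesis holds for all $m$ when $K$ is strictly positive definite and $\rho_X$ has no atoms. None of the later results needs this hypothesis.

**Definition 3.3** (Balanced effective dimension).
$$\mathcal N_*(\lambda)=\inf\{m>0:\ \|C^{1/2}A_mC^{1/2}\|\le\lambda\}.$$

Taking $w=1/\lambda$ in Proposition 3.2(a) gives $\mathcal N_*(\lambda)\le\mathcal N_\infty(\lambda)$. The following conditions, as in Li et al. (2023), are used only for the learning rates.

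**Assumption 3.4** (Regularity, capacity and compatibility). We have $|y|\le B$ and $f_\rho=L^rg$, with $r\in(0,1]$ and $\|g\|_\rho\le R$. For some $0\le\gamma\le\alpha\le1$, we have $\mathcal N(\lambda)\le Q^2\lambda^{-\gamma}$ and $\mathcal N_\infty(\lambda)\le F\lambda^{-\alpha}$.

### 3.1. Existing Theoretical Results for Uniform Sampling

**Proposition 3.5** (Lemma 6 of Rudi et al., 2015). *If $M\ge\max\{67,5\mathcal N_\infty(\lambda)\}\log\frac{4\kappa^2}{\lambda\beta}$, then $\|(I-P_M)C_\lambda^{1/2}\|^2\le3\lambda$ with probability at least $1-\beta$.*

This is the source of the requirement $M\gtrsim n^{\alpha/(2r+\gamma)}$ in Theorem 3.9 of Li et al. (2023). It does not say whether a given distribution needs that many centers.

### 3.2. Refined Results for the Pointwise Error

Here $x\sim\rho_X$ is independent of the centers, and $\mathbb P$ refers to both.

**Theorem 3.6** (Error law). *Let $m>0$.*

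*(a) If $M\ge16m$, then $\mathbb P\big(\sigma_M^2(x)>4a_m(x)\big)\le e^{-M/(16m)}$.*

*(b) For every subspace $V$ of dimension at most $k$ and every $\epsilon\in(0,1)$,*
$$\rho_X\{d_V^2<(1-\epsilon)a_m\}\le\frac k{\epsilon m}.$$

*Consequently, for $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$\tfrac12\,a_{4M/\delta}(x)\ \le\ \sigma_M^2(x)\ \le\ 4\,a_{M/(16\log(2/\delta))}(x).\tag{2}$$

*Remark 3.7.* If $\mathcal N_x(\lambda)=m$ for all $x$, then $A_m=\lambda C_\lambda^{-1}$, the usual deterministic equivalent. For the identity kernel on $N$ equally likely points, the iteration is $a\mapsto a/(a+m/N)$, so $a_m=(1-m/N)_+$. In that example $\mathbb P(\sigma_M>0)=(1-1/N)^M$. The choices $m=N$ and $m=N/2$ show that the exponential tail in (a) and the linear tail in (b) both have the right form.

Part (b) applies to every way of choosing a subspace, so uniform sampling must be competitive with all of them. The next theorem makes this precise.

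**Theorem 3.8** (Pointwise optimality of uniform sampling). *Let $k\ge1$, $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1)$.*

*(a) For every fixed subspace $V$ of dimension at most $k$,*
$$\mathbb P\big(\sigma_M(x)>(1+\epsilon)\,d_V(x)\big)\le\Big(1+\frac1\epsilon\Big)\frac k{M+1}.$$

*(b) If $M\ge\frac{1536\,k}{\epsilon\delta}\log\frac8{\epsilon\delta\beta}$, then with probability at least $1-\beta$ over the centers,*
$$\rho_X\{\sigma_M>(1+\epsilon)\,d_V\}\le\delta\quad\text{for all $V$ with $\dim V\le k$ simultaneously.}\tag{3}$$

*(c) If $\delta\le2^{-10}$, there are a kernel and a distribution for which (3) fails with probability at least $1/2$ whenever $M\le\frac k{64\epsilon\delta}\log\frac1\delta$.*

In (3) the competitor may come from kernel PCA, leverage scores or greedy selection, and it may be chosen after the centers are seen. The bounds in (b) and (c) agree up to a constant factor when $\epsilon$ and $\beta$ are at least a fixed power of $\delta$.

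Data-dependent sampling can therefore help substantially only on a small exceptional set. The halving scheme familiar from Chierichetti et al. (2017) removes that set.

**Corollary 3.9** (Nyström approximation with repeated uniform sampling). *Start with all $n$ training inputs active. In each round, draw $M$ centers independently and uniformly from the active inputs. Keep active the half, rounded down, that is farthest from their span. Stop when no input is active, and let $\sigma$ denote the distance to the span of all centers drawn.*

*For a suitable $M=O\big(\frac k{\epsilon^2}\log\frac{2+\log n}{\epsilon\beta}\big)$, with probability at least $1-\beta$,*
$$\#\{i:\sigma(x_i)>(1+\epsilon)s\}\le(1+\epsilon)\,\#\{i:d_V(x_i)>s\}$$
*for all $s\ge0$ and all $V$ with $\dim V\le k$. The procedure uses at most $1+\log_2n$ rounds and $O(nM)$ kernel evaluations.*

Integrating over $s$ gives $\sum_i\sigma(x_i)^p\le(1+\epsilon)^{p+1}\sum_id_V(x_i)^p$ for every $p>0$. We also get $\max_i\sigma(x_i)\le(1+\epsilon)\max_id_V(x_i)$. One set of centers is thus near-optimal for all these criteria at once.

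### 3.3. Refined Results for KRR-Nyström

**Theorem 3.10** (Operator bounds). *Let $m>0$.*

*(a) If $M\ge8m$, then $I-P_M\preceq2A_m$ with probability at least $1-2me^{-M/(8m)}$.*

*(b) For every fixed $h\in\mathcal H$,*
$$\mathbb P\Big(\|(I-P_M)h\|^2<\tfrac12\langle h,A_mh\rangle\Big)\le\frac{4M^2}m .$$

*(c) Let $\mu^2=\mathbb E\max_{i\ne j}\langle u_m(\tilde x_i),u_m(\tilde x_j)\rangle^2$. If $2\le M\le m$, the probability in (b) is also at most $c\big(\sqrt{(M/m)\log M}+\mu\log M\big)$ for an absolute constant $c$.*

*In particular, if $m>\mathcal N_*(\lambda)$, then $e_M\le2\lambda$ on the event in (a). If $m<\mathcal N_*(\lambda)$, the bounds in (b) and (c) apply to $\mathbb P(e_M\le\lambda/2)$.*

*Remark 3.11.* Up to constants in $\lambda$, the number of uniform centers needed for spectral error $\lambda$ lies between $\sqrt{\mathcal N_*}$ and $\mathcal N_*\log\mathcal N_*$ in order, for every distribution. Both ends are attained (Appendix A.5). By (c), the gap is only logarithmic unless some pair of sampled balanced features is noticeably correlated.

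**Corollary 3.12** (KRR-Nyström with uniform sampling). *Under Assumption 3.4, let $2r+\gamma>\alpha$, $\lambda=n^{-1/(2r+\gamma)}$ and $m=1+\mathcal N_*(\lambda)$. Fix $\beta\in(0,1)$. If $n$ is large enough and $8m\log(8m/\beta)\le M\le n$, then with probability at least $1-\beta$,*
$$\|\widehat f_{M,\lambda}-f_\rho\|_\rho^2\le\frac c\beta\,n^{-\frac{2r}{2r+\gamma}},$$
*where $c$ depends only on $B,R,Q,F$.*

The condition $2r+\gamma>\alpha$ remains because it concerns the $n$ training points. The exponent $\alpha$ no longer enters the number of centers.

**Corollary 3.13** (Gaussian kernel). *Let $K(x,x')=e^{-|x-x'|^2/2}$ on $\mathbb R^D$, and let $\rho_X$ have a density of order $(1+|x|)^{-D/\gamma}$, with $\gamma\in(0,1)$. As $\lambda\to0$,*
$$\mathcal N(\lambda)\lesssim\lambda^{-\gamma},\qquad \mathcal N_\infty(\lambda)=\lambda^{-1},\qquad \mathcal N_*(\lambda)\lesssim\lambda^{-\min\{1,2\gamma\}}.$$
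*For $D=1$ the exponent is sharp: for a small constant $c>0$, if $M\le c\lambda^{-\min\{1,2\gamma\}}$, then $e_M>2\lambda$ with probability at least $1/2$.*

This covers Student-$t$ inputs. For $\gamma<1/2$ and $2r+\gamma>1$, order $n^{2\gamma/(2r+\gamma)}\log n$ uniform centers suffice, whereas Proposition 3.5 asks for $n^{1/(2r+\gamma)}\log n$.

## 4. Comparison and Discussion

*Table 1. Guarantees for uniformly sampled centers.*

| Result | Condition on features | Guarantee | Converse |
|---|---|---|---|
| Rudi et al. (2015); Li et al. (2023) | bounded | $e_M\lesssim\lambda$ with $\widetilde O(\mathcal N_\infty)$ centers | none for a given distribution |
| Dereziński et al. (2020) | sub-Gaussian | formula for $\mathbb E[I-P_M]$ | asymptotically exact |
| Chierichetti et al. (2017) | none | $O(k)$ times the average cost, on a constant fraction | not pointwise |
| Theorem 3.6 | none | formula for $\sigma_M(x)$ | constant factors |
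| Theorem 3.8 | none | $1+\epsilon$ times the pointwise optimum, on a $1-\delta$ fraction | up to the logarithm |
| Theorem 3.10 | bounded | $e_M\lesssim\lambda$ with $\widetilde O(\mathcal N_*)$ centers | $\Omega(\sqrt{\mathcal N_*})$, or $\widetilde\Omega(\mathcal N_*)$ for small $\mu$ |

- **Agnostic targets.** Theorems 3.6 and 3.8, and parts (a)–(c) of Theorem 3.10, use only that the features are i.i.d. nonzero vectors in a Hilbert space. Viewing $K_x$ as an element of $L^2_{\rho_X}$, Theorem 3.10 bounds the $L^2$ distance from any $f_\rho$ to $\mathcal H_M$ on both sides, without a source condition.
- **Precision.** Equivalents for concentrated features are asymptotically exact, while (2) holds up to constants. Remark 3.7 shows that (1) cannot be asymptotically exact for all distributions.
- **Limitations.** The law (2) concerns typical inputs and does not determine the mean of $\sigma_M^2$, which rare inputs can dominate. All results concern the exact span $\mathcal H_M$. In particular, Corollary 3.13 relies on analytic extrapolation, and we make no claim about it in fixed-precision arithmetic.

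## 5. Conclusion

Outside degenerate cases, uniform sampling is leverage scores sampling for a unique rescaled kernel at each level $m$. The associated operator describes the pointwise Nyström error for every distribution and shows that uniform centers are near-optimal at most inputs. It also gives a number of centers for KRR-Nyström that never exceeds the order of the $\mathcal N_\infty$ bound and can be polynomially smaller.

## A. Proofs

### A.1. Basic Inequalities

**Lemma A.1** (Dual-basis inequality). *Let $v_1,\dots,v_{M+1}$ be i.i.d. vectors in a Hilbert space, and let $V$ be a fixed subspace of dimension at most $k$. For $\epsilon>0$,*
$$\mathbb P\Big(\operatorname{dist}(v_{M+1},\operatorname{span}\{v_1,\dots,v_M\})>(1+\epsilon)\operatorname{dist}(v_{M+1},V)\Big)\le\Big(1+\frac1\epsilon\Big)\frac k{M+1}.$$

*Proof.* Let $S$ be the set of $i\le M+1$ for which the distance from $v_i$ to the span of all other vectors exceeds $(1+\epsilon)\operatorname{dist}(v_i,V)$. By exchangeability, the probability equals $\mathbb E|S|/(M+1)$.

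The vectors $(v_i)_{i\in S}$ are linearly independent. Let $W$ be their span and $(v_i^*)_{i\in S}$ the dual basis in $W$. Then
$$1/\|v_i^*\|=\operatorname{dist}(v_i,\operatorname{span}\{v_j:j\in S\setminus\{i\}\})>(1+\epsilon)\operatorname{dist}(v_i,V).$$
Since $P_W=\sum_{i\in S}v_i\otimes v_i^*$,
$$|S|-k\le\operatorname{Tr}\big(P_W(I-P_V)\big)=\sum_{i\in S}\langle v_i^*,(I-P_V)v_i\rangle\le\frac{|S|}{1+\epsilon}.$$
Hence $|S|\le(1+1/\epsilon)k$. ∎

**Lemma A.2.** *Let $0\preceq A\preceq I$, let $V$ be finite-dimensional, and put $V'=A^{1/2}V$. For every $h$,*
$$\operatorname{dist}(h,V)^2\ge\langle h,Ah\rangle-\|P_{V'}A^{1/2}h\|^2 .$$

*Proof.* The right side is $\operatorname{dist}(A^{1/2}h,V')^2$, and $A^{1/2}$ is a contraction. ∎

The next lemma applies the intrinsic-dimension method of Minsker (2017) to count eigenvalues.

**Lemma A.3.** *Let $w$ be $m$-admissible and $M\ge8m$. Put*
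$$\widehat C_w=\frac1M\sum_{i=1}^Mw(\tilde x_i)K_{\tilde x_i}\otimes K_{\tilde x_i},\qquad H=T_w^{1/2}(I+\widehat C_w)T_w^{1/2}.$$
*The number $J$ of eigenvalues of $H$ below $1/2$ satisfies $\mathbb EJ\le2me^{-M/(8m)}$.*

*Proof.* Let $\tau=M/m$, $\Sigma=I-T_w$ and $\xi_i=\sqrt{w(\tilde x_i)/m}\,T_w^{1/2}K_{\tilde x_i}$. Then
$$\|\xi_i\|\le1,\qquad \mathbb E[\xi_i\otimes\xi_i]=\Sigma/m,\qquad 0\preceq\Sigma\preceq I,\qquad \operatorname{Tr}\Sigma\le m.$$
The operator $Y=\tau(I-H)=\tau\Sigma-\sum_i\xi_i\otimes\xi_i$ has mean zero, and $J$ counts its eigenvalues above $\tau/2$.

First suppose the dimension is finite. Independent random symmetric matrices $X_i$ satisfy $\mathbb E\operatorname{Tr}\exp(\sum X_i)\le\operatorname{Tr}\exp(\sum\log\mathbb Ee^{X_i})$ (Tropp, 2012, Lemma 3.4). For $0\preceq X\preceq I$, convexity gives $e^{-X/2}\preceq I-(1-e^{-1/2})X$. Therefore
$$\log\mathbb Ee^{-\xi_i\otimes\xi_i/2}\preceq-(1-e^{-1/2})\Sigma/m .$$
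As $\frac12-(1-e^{-1/2})\le\frac18$, we obtain
$$\mathbb E\operatorname{Tr}\big(e^{Y/2}-I-Y/2\big)\le\operatorname{Tr}\big(e^{\tau\Sigma/8}-I\big)\le me^{\tau/8}.$$
Every eigenvalue contributes a nonnegative amount on the left. Each one above $\tau/2$ contributes at least $e^{\tau/4}-1-\tau/4\ge e^{\tau/4}/2$, because $\tau\ge8$. This proves the bound.

In infinite dimension, project the $\xi_i$ onto an increasing sequence of finite-dimensional subspaces with dense union. The four displayed properties are preserved. The compressions of the compact operator $Y$ converge to it in norm, and Fatou's lemma finishes the proof. ∎

### A.2. The Balanced Operator

*Proof of Proposition 3.2.* We use a monotone iteration in the manner of Yates (1995). Define
$$\Psi(w)(x)=\frac m{\langle K_x,T_wK_x\rangle}=m\min\big\{\|f\|^2+\mathbb E[wf^2]:\ f(x)=1\big\}.$$
The map $\Psi$ sends weights to weights, since $T_w\succeq(1+\|C_w\|)^{-1}I$. The second expression shows that it is nondecreasing and concave in $w$. A weight is $m$-admissible exactly when $w\le\Psi(w)$.

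Since $w_1\ge w_0$, the sequence $w_t$ increases, and each $w_t$ is admissible. Thus $T_t:=T_{w_t}$ decreases strongly to a limit $A_m$, the square roots converge strongly, and $w_t\uparrow m/a_m$. Each $w_t$ is nondecreasing in $m$, so $A_m$ is nonincreasing in $m$. We also record that
$$\ell_{w_t}(x)=m\,w_t(x)/w_{t+1}(x)\to m\quad\text{whenever }a_m(x)>0.\tag{4}$$

(a) Choose $\Lambda\ge1$ with $w\le\Lambda\Psi(0)$. If $w_t\ge\theta w$ for some $\theta\in[0,1]$, then
$$w_{t+1}\ge\Psi(\theta w)\ge\theta\Psi(w)+(1-\theta)\Psi(0)\ge\big(\theta+(1-\theta)/\Lambda\big)w.$$
Hence $w_t\ge\theta_tw$ with $\theta_t=1-(1-1/\Lambda)^t\to1$. It follows that $A_m\preceq T_{\theta_tw}\preceq\theta_t^{-1}T_w$ for all $t\ge1$, and we let $t\to\infty$.

(b) We have
$$\mathbb E\big[w_t(x)\,T_t^{1/2}K_x\otimes T_t^{1/2}K_x\big]=I-T_t\preceq I.\tag{5}$$
Where $a_m(x)>0$, the integrand converges to $m\,u_m(x)\otimes u_m(x)$. Apply Fatou's lemma to each quadratic form.

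(c) Taking traces in (5) gives $\operatorname{Tr}(I-A_m)\le m$. So $I-A_m$ is compact and $W=\ker A_m$ is finite-dimensional. By (5),
$$\dim W=\lim_t\operatorname{Tr}\big(P_W(I-T_t)\big)=\lim_t\mathbb E\big[w_t(x)\|P_WT_t^{1/2}K_x\|^2\big].$$
The integrand is at most $m$, and it tends to zero unless $K_x\in W$. Therefore $\dim W\le m\,\rho_X\{K_x\in W\}$, and the hypothesis forces $W=\{0\}$.

Then $A_m$ has a bounded inverse, so $w_*=m/a_m$ is a weight. By monotone convergence, $C_{w_t}\to C_{w_*}$ in trace norm. This gives (1) and $\ell_{w_*}\equiv m$.

Conversely, let $w$ be any weight with $\ell_w\equiv m$. Then $w=\Psi(w)\ge w_t$ for all $t$, by induction. So $T_w\preceq A_m$, and (a) gives $T_w=A_m$ and $w=m/a_m$. This step does not use the hypothesis of (c), so it also proves the first claim of Remark 3.7. ∎

### A.3. Estimates for the Sampled Space

**Lemma A.4.** *Let $w$ be $m$-admissible and $M\ge16m$. There is a random operator $\widehat T$, determined by the centers, with $0\preceq\widehat T\preceq I$ and $\widehat T\preceq2T_w$. The function $b(x)=\langle K_x,\widehat TK_x\rangle$ satisfies, for every $\epsilon>0$,*
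$$\mathbb P\Big(\sigma_M(x)>(1+\epsilon)\sqrt{b(x)}\Big)\le\frac{1+1/\epsilon}4\,e^{-M/(16m)},\tag{6}$$
$$\mathbb P\Big(b(x)<\tfrac14\langle K_x,T_wK_x\rangle\Big)\le e^{-M/(6m)}.\tag{7}$$

*Proof.* Apply Lemma A.3 to the first $M_1=\lceil M/2\rceil$ centers, keeping its notation with $\tau=M_1/m$. Let $\Pi$ be the spectral projection of $H$ for the eigenvalues below $1/2$, so that $H+\Pi\succeq I/2$. Define
$$\widehat T=T_w^{1/2}(H+\Pi)^{-1}T_w^{1/2}=\big(I+\widehat C_w+T_w^{-1/2}\Pi T_w^{-1/2}\big)^{-1}.$$
The first expression gives $\widehat T\preceq2T_w$, and the second gives $\widehat T\preceq I$.

Let $U$ be the range of $T_w^{-1/2}\Pi$, which has dimension $J$. The operator $\widehat T$ is the identity on $(\mathcal H_{M_1}+U)^\perp$, so $d_{\mathcal H_{M_1}+U}^2\le b$.

Condition on the first $M_1$ centers. Project the remaining features, the vector $K_x$ and the subspace $U$ onto $\mathcal H_{M_1}^\perp$. Lemma A.1 bounds the conditional probability of $\sigma_M(x)>(1+\epsilon)d_{\mathcal H_{M_1}+U}(x)$ by $(1+1/\epsilon)\,2J/M$. Since $\mathbb EJ\le2me^{-M/(16m)}$ and $m/M\le1/16$, this proves (6).

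For (7), condition on $x$ and let $g$ be the unit vector along $T_w^{1/2}K_x$. By the Cauchy–Schwarz inequality,
$$\frac{b(x)}{\langle K_x,T_wK_x\rangle}\ge\frac1{\langle g,(H+\Pi)g\rangle}\ge\Big(2+\frac1\tau\sum_{i\le M_1}\langle g,\xi_i\rangle^2\Big)^{-1}.$$
The sum has independent terms in $[0,1]$ and mean at most $\tau$. By Chernoff's bound, it exceeds $2\tau$ with probability at most $e^{-\tau/3}$. ∎

### A.4. Proof of Main Results

*Proof of Theorem 3.6.* (a) Apply (6) with $w=w_t$ and $\epsilon=2/5$. Since $2(7/5)^2<4$,
$$\mathbb P\big(\sigma_M^2(x)>4\langle K_x,T_{w_t}K_x\rangle\big)\le e^{-M/(16m)}.$$
These events increase to $\{\sigma_M^2(x)>4a_m(x)\}$ as $t\to\infty$.

(b) Lemma A.2 with $A=A_m$ gives $d_V^2\ge a_m\,(1-\|P_{V'}u_m\|^2)$. Proposition 3.2(b) gives $\mathbb E\|P_{V'}u_m\|^2\le k/m$. Apply Markov's inequality.

For (2), use (a) with $m=M/(16\log(2/\delta))$. Then use (b), conditionally on the centers, with $V=\mathcal H_M$, $\epsilon=1/2$ and $m=4M/\delta$. ∎

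*Proof of Theorem 3.8.* Part (a) is Lemma A.1.

(b) Set $m=96k/(\epsilon\delta)$ and $\eta=e^{-M/(16m)}$. Then $M\ge16m$ and $\eta\le\epsilon\delta\beta/8$. By (4), we can fix $w=w_t$ with $\rho_X\{a_m>0,\ \ell_w<m/2\}\le\eta$. Take $\widehat T$ and $b$ from Lemma A.4. Let $Z$ be the set of inputs satisfying at least one of the following:

1. $a_m(x)=0$ and $\sigma_M(x)>0$;
2. $a_m(x)>0$ and $\ell_w(x)<m/2$;
3. $b(x)<\frac14\langle K_x,T_wK_x\rangle$;
4. $\sigma_M(x)>(1+\epsilon/3)\sqrt{b(x)}$.

By Theorem 3.6(a), the choice of $w$, (7) and (6), their expected masses are at most $\eta,\eta,\eta$ and $\eta/\epsilon$. Thus $\mathbb E\rho_X(Z)\le4\eta/\epsilon\le\delta\beta/2$. With probability at least $1-\beta$ we have $\rho_X(Z)\le\delta/2$. This event does not involve $V$.

Now take any $V$ with $\dim V\le k$, and put $V'=\widehat T^{1/2}V$. Suppose $x\notin Z$ and $\sigma_M(x)>(1+\epsilon)d_V(x)$. Then $\sigma_M(x)>0$, so the failure of conditions 1–3 gives $w(x)b(x)\ge m/8$. The failure of condition 4, together with $\frac{1+\epsilon/3}{1+\epsilon}\le1-\frac\epsilon3$, gives $d_V^2(x)<(1-\epsilon/3)b(x)$. By Lemma A.2,
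$$w(x)\|P_{V'}\widehat T^{1/2}K_x\|^2>\epsilon m/24 .$$
On the other hand, $\widehat T\preceq2T_w$ implies $\|\widehat T^{1/2}C_w\widehat T^{1/2}\|\le2$. So the integral of the left side over $\rho_X$ is at most $2k$. By Markov's inequality, such $x$ have mass at most $48k/(\epsilon m)=\delta/2$. This proves (3).

(c) Let $q=\max\{1,\lfloor1/(2\epsilon)\rfloor\}\ge1/(4\epsilon)$ and $N=\lfloor kq/(2\delta)\rfloor\ge kq/(4\delta)$. Take the identity kernel on $N$ equally likely points. The hypothesis gives $M\le\frac N4\log\frac1\delta$. The number of unsampled points has mean
$$N(1-1/N)^M\ge Ne^{-2M/N}\ge N\sqrt\delta\ge8kq.$$
Its variance is at most its mean, because the indicators are negatively correlated. By Chebyshev's inequality, at least $kq$ points are unsampled with probability at least $1/2$.

Split $kq$ of them into $k$ groups of size $q$, and let $V$ be spanned by the $k$ group sums of features. On these points $\sigma_M=1$ and $d_V^2=1-1/q<(1+\epsilon)^{-2}$. Their mass is $kq/N>\delta$. ∎

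*Proof of Corollary 3.9.* In each round apply Theorem 3.8(b) to the uniform distribution on the active set, with $\delta=\epsilon/4$ and failure probability $\beta/(1+\log_2n)$. Assume that all rounds succeed.

Fix $V$ and $s$, and suppose $S=\{i:\sigma(x_i)>(1+\epsilon)s\}$ is nonempty. Consider the first round that discards a member of $S$. Let $n'$ be the size of its active set. Let $S'$ be the set of active inputs whose distance to that round's span exceeds $(1+\epsilon)s$.

All of $S$ is still active, so $S\subset S'$. Also, $S'$ contains a discarded input and hence all retained inputs, so $|S'|\ge n'/2$. By (3), all but $\epsilon n'/4\le\epsilon|S'|/2$ members of $S'$ have $d_V>s$. Therefore
$$\#\{i:d_V(x_i)>s\}\ge(1-\epsilon/2)|S|\ge|S|/(1+\epsilon).$$
The sizes of the active sets sum to at most $2n$, which gives the evaluation count. ∎

*Proof of Theorem 3.10.* (a) Apply Lemma A.3 with $w=w_t$. With the stated probability $J=0$, and then
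$$I-P_M\preceq(I+\widehat C_w)^{-1}\preceq2T_{w_t}.$$
The events $\{I-P_M\preceq2T_{w_t}\}$ decrease to $\{I-P_M\preceq2A_m\}$.

(b) Put $u_i=u_m(\tilde x_i)$ and $g=A_m^{1/2}h$. Let $G$ have entries $\langle u_i,u_j\rangle$ off the diagonal and zeros on it. If $\|G\|\le1/2$, the Gram matrix of the nonzero $u_i$ is at least $I/2$. Lemma A.2 then gives
$$\|(I-P_M)h\|^2\ge\|g\|^2-2\sum_i\langle g,u_i\rangle^2.$$
By Proposition 3.2(b) and Markov's inequality, the probability in question is at most
$$4M/m+\mathbb P(\|G\|>1/2).\tag{8}$$
Since $\mathbb E\|G\|_F^2\le M(M-1)/m$, this is at most $4M^2/m$.

(c) We bound $\Delta=\mathbb E\|G\|$ by decoupling, following Vershynin (2012). If $S$ is a uniformly random subset of the indices, then $G$ is four times the mean of its zero-padded block $G_{S,S^c}$. Hence $\Delta^2\le16\max_S\mathbb E\|G_{S,S^c}\|^2$.

Independent positive semidefinite matrices $X_j$ of size at most $M$ satisfy
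$$\mathbb E\Big\|\sum_jX_j\Big\|\lesssim\Big\|\sum_j\mathbb EX_j\Big\|+\log M\cdot\mathbb E\max_j\|X_j\|\tag{9}$$
with an absolute constant (Tropp, 2016, Theorem 5.1).

Fix $S$ and condition on $(u_i)_{i\notin S}$. For $j\in S$, let $X_j$ be the outer product of $(G_{ij})_{i\notin S}$ with itself. Its conditional mean is at most $(I+G_{S^c,S^c})/m$, so (9) gives
$$\mathbb E\|G_{S,S^c}\|^2\lesssim\frac Mm(1+\Delta)+\log M\cdot\mathbb E\max_{j\in S}\sum_{i\notin S}G_{ij}^2 .$$
Next condition on $(u_j)_{j\in S}$ and apply (9) to the matrices $\operatorname{diag}(G_{ij}^2)_{j\in S}$, $i\notin S$. This bounds the last expectation by a constant times $M/m+\mu^2\log M$. Solving for $\Delta$ and using $M\le m$ gives $\Delta\lesssim\sqrt{(M/m)\log M}+\mu\log M$. Markov's inequality in (8) proves (c).

For the final statements, note that $e_M=\|C^{1/2}(I-P_M)C^{1/2}\|$. The upper bound follows from (a) and the monotonicity of $A_m$. If $m<\mathcal N_*(\lambda)$, some unit vector $f$ has $\langle h,A_mh\rangle>\lambda$ for $h=C^{1/2}f$, and $e_M\ge\|(I-P_M)h\|^2$. ∎

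*Proof of Corollary 3.12.* By Theorem 3.10, $e_M\le2\lambda$ with probability at least $1-\beta/4$. Apply Lemma A.3 to all $n$ inputs with $w=1/\lambda$, which is $F\lambda^{-\alpha}$-admissible. Since $\alpha<2r+\gamma$, for large $n$ we have $\widehat C_\lambda\succeq C_\lambda/2$ with probability at least $1-\beta/4$.

Let $f_\lambda=C_\lambda^{-1}\mathbb E[yK_x]$. Spectral calculus and $r\le1$ give
$$\|f_\lambda-f_\rho\|_\rho\le R\lambda^r,\qquad \lambda\|C_\lambda^{-1/2}f_\lambda\|\le R\lambda^r.$$
Write $\|f\|_\lambda^2=\langle f,\widehat C_\lambda f\rangle$, and let $\widehat f_\lambda$ be the full KRR solution. In this norm, $\widehat f_{M,\lambda}$ is the projection of $\widehat f_\lambda$ onto $\mathcal H_M$. Hence
$$\|\widehat f_{M,\lambda}-f_\lambda\|_\lambda\le\|\widehat f_\lambda-f_\lambda\|_\lambda+\|(I-P_M)f_\lambda\|_\lambda .$$

**Estimate the sample error.** The vector
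$$\zeta=\widehat C_\lambda(\widehat f_\lambda-f_\lambda)=\frac1n\sum_i(y_i-f_\lambda(x_i))K_{x_i}-\lambda f_\lambda$$
has mean zero. When $\widehat C_\lambda\succeq C_\lambda/2$, we have $\|\widehat f_\lambda-f_\lambda\|_\lambda^2\le2\|C_\lambda^{-1/2}\zeta\|^2$. Moreover,
$$\mathbb E\|C_\lambda^{-1/2}\zeta\|^2\le\frac{B^2\mathcal N(\lambda)+\mathcal N_\infty(\lambda)R^2\lambda^{2r}}n\le(B^2Q^2+FR^2)\lambda^{2r}.$$

**Estimate the Nyström error.** The function $(I-P_M)f_\lambda$ vanishes at the centers, and the other inputs are independent of it. Given centers with $e_M\le2\lambda$, the conditional mean of $\|(I-P_M)f_\lambda\|_\lambda^2$ is therefore at most
$$\|C_\lambda^{1/2}(I-P_M)f_\lambda\|^2\le(e_M+\lambda)^2\|C_\lambda^{-1/2}f_\lambda\|^2\le9R^2\lambda^{2r}.$$

Apply Markov's inequality to each term at level $\beta/4$. Conclude with $\|f\|_\rho^2\le2\|f\|_\lambda^2$ and the bound on $\|f_\lambda-f_\rho\|_\rho$. ∎

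### A.5. Examples

*Proof of Remark 3.11.* For the upper end, take the identity kernel on $N$ equally likely points. Then $\mathcal N_*\le\mathcal N_\infty\le N$. The error $e_M$ equals $1/N$ until every point has been drawn, which takes order $N\log N$ draws.

For the lower end, let $v_0,\dots,v_N$ be orthonormal, and let $K_x$ be uniform on the $2N$ vectors $v_j\pm10N^{-1/2}v_0$, $j\ge1$. Then $C=\operatorname{diag}(100,1,\dots,1)/N$.

Take $m=N/200$. If $T_{w_t}\succeq I/2$, then $w_{t+1}\le2m$ and $C_{w_{t+1}}\preceq I$. By induction $A_m\succeq I/2$, so $\mathcal N_*(\lambda)\ge N/200$ for all $\lambda<50/N$. However, $O(\sqrt N)$ draws contain both signs of some $j$ with probability $0.99$. In that case $v_0\in\mathcal H_M$ and $e_M\le1/N$. ∎

*Proof of Corollary 3.13.* Constants may depend on $D$, $\gamma$ and the bounds on the density. The functions $e^{-|x|^2/2}x^\nu/\sqrt{\nu!}$, indexed by multi-indices $\nu$, form an orthonormal basis of $\mathcal H$ (Steinwart & Christmann, 2008, Section 4.4). Let $V_q$ be the span of those with $|\nu|<q$. Then
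$$\dim V_q\le q^D,\qquad d_{V_q}^2(x)=e^{-|x|^2}\sum_{j\ge q}\frac{|x|^{2j}}{j!}\le\frac{|x|^{2q}}{q!}.\tag{10}$$

**Estimate $\mathcal N_\infty$ and $\mathcal N$.** We have $1/\langle K_x,C_\lambda K_x\rangle\le\mathcal N_x(\lambda)\le1/\lambda$, and $\langle K_x,CK_x\rangle\to0$ as $|x|\to\infty$. So $\mathcal N_\infty(\lambda)=1/\lambda$.

Every finite-dimensional $V$ satisfies $\mathcal N(\lambda)\le\dim V+\mathbb E\,d_V^2/\lambda$. Let $p_z$ be the mass of the unit cube centered at $z\in\mathbb Z^D$, and let $q_z=\lceil\log_+(p_z/\lambda)\rceil$. Take for $V$ the sum over $z$ of the translates of $V_{q_z}$ to $z$. By (10), $d_V^2\lesssim e^{-q_z}$ on the cube at $z$. Since $p_z\asymp(1+|z|)^{-D/\gamma}$,
$$\mathcal N(\lambda)\lesssim\sum_zq_z^D+\sum_z\min\{1,p_z/\lambda\}\lesssim\lambda^{-\gamma}.$$

**Estimate $\mathcal N_*$.** We use the Remez inequality of Brudnyi & Ganzburg (1973). For a convex body $\Omega\subset\mathbb R^D$, a measurable $E\subset\Omega$ of positive volume, and a polynomial $p$ of degree at most $q$, it states that
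$$\sup_\Omega|p|\le\big(4D|\Omega|/|E|\big)^q\sup_E|p|.$$

Fix $s\ge1$, put $q=\lceil(32eDs)^2\rceil$, and let $m$ be a large constant times $q^D$. Apply Theorem 3.6(b) with $V=V_q$ and $\epsilon=1/2$. The density is bounded below on the unit ball, so $a_m\le2/q!$ on a set $E$ filling at least half of that ball.

Let $|z|\le s$ with $a_m(z)>0$, and put $f=A_mK_z/\sqrt{a_m(z)}$. Then $\|f\|\le1$, $f(z)=\sqrt{a_m(z)}$, and $|f|\le\sqrt{a_m}$ everywhere. Write $P_{V_q}f=e^{-|x|^2/2}p(x)$. Since $|f-P_{V_q}f|\le d_{V_q}$, we have $|p|\le4/\sqrt{q!}$ on $E$.

Apply the Remez inequality on the unit ball, and then in one dimension on the line through $0$ and $z$. This gives $|p(z)|\le4(32Ds)^q/\sqrt{q!}$. With (10) and $q!\ge(q/e)^q$,
$$a_m(z)\le25(32Ds)^{2q}/q!\le25e^{-q}.$$

Now split $C$ into its parts on $\{|x|\le s\}$ and $\{|x|>s\}$. For the second part, use $\int f^2dx\le(2\pi)^{D/2}\|f\|^2$, valid for all $f\in\mathcal H$. We obtain
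$$\|C^{1/2}A_mC^{1/2}\|=\|A_m^{1/2}CA_m^{1/2}\|\lesssim e^{-q}+s^{-D/\gamma}.$$
This is at most $\lambda$ when $s$ is a large constant times $\lambda^{-\gamma/D}$, and then $m\lesssim\lambda^{-2\gamma}$. Together with $\mathcal N_*\le\mathcal N_\infty$, this proves the upper bound.

**Sharpness for $D=1$.** Let $s=c_1\lambda^{-\gamma}$ and $z_i=\tilde x_i-s$. We have $\mathbb E\min\{1,z_i^{-2}\}\lesssim s^{-2}+s^{-1/\gamma}$. For any fixed $c_1$ and sufficiently small $c$, Markov's inequality gives $\sum_iz_i^{-2}\le1/4$ with probability at least $1/2$. On that event, define
$$\phi(z)=\prod_{i=1}^M(1-z/z_i)e^{z/z_i},\qquad f(x)=e^{-(x-s)^2/2}\phi(x-s).$$
The inequality $|(1-\omega)e^\omega|^2\le e^{|\omega|^2}$ for complex $\omega$ gives
$$\|f\|^2=\frac1\pi\int_{\mathbb C}|\phi(z)|^2e^{-|z|^2}\,d^2z\le\frac43 .$$
For real $|\omega|\le1/2$ we have $(1-\omega)e^\omega\ge e^{-\omega^2}$, so $f\ge e^{-3/4}$ on $[s-1,s+1]$. The function $f$ vanishes at every center, so it is orthogonal to $\mathcal H_M$. Therefore
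$$e_M\ge\|f\|_\rho^2/\|f\|^2\gtrsim s^{-1/\gamma}=c_1^{-1/\gamma}\lambda,$$
which exceeds $2\lambda$ when $c_1$ is small. ∎
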